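\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\FF}{\mathcal{F}}

\title{Overlap Times in Infinite Server Tandem Queues:\\
A Short Proof for Exponential Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Pender found the joint tail of the times that two customers spend
together at two infinite server stations in series, assuming Poisson arrivals
and independent exponential service times with a common rate. This paper
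replaces their two five dimensional integrals by a few lines based on the
memoryless property. Conditioning two customers to overlap for more than $x$
amounts to starting both services afresh, $x$ time units after the later
arrival. Under the same assumptions, this observation proves their conjecture
for any number of stations. It also gives a single formula for two stations
when a different pair is followed at each, which covers their nine cases and
corrects two of the printed expressions.
\end{abstract}

\section{Introduction}

The overlap time of two customers is the length of time during which both are
present at a station. It measures exposure in models of infection in service
systems, and was studied with this motivation by Kang, Doroudi, Delasay and
Wickeham \cite{KDDW} and by Palomo and Pender \cite{PPsingle}. For further work
on a single station, see for example Palomo and Pender \cite{PPinf} on the
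infinite server queue and Boxma and Pender \cite{BP} on the $G/G/1$ queue.

When infinite server stations are placed in series, customers can overtake one
another and the overlaps at successive stations are dependent. Gao and Pender
\cite{GP} treated two stations with Poisson arrivals of rate $\lambda$ and
independent exponential service times of rate $\mu$. Their main result
\cite[Theorem 3.1]{GP} states that the two overlap times of customers $n$ and
$n+k$ satisfy
\[
\PP\left(O^{(1)}_{n,n+k}>x,\ O^{(2)}_{n,n+k}>y\right)
=\frac12\,e^{-2\mu(x+y)}\left(\frac{\lambda}{\lambda+\mu}\right)^k,
\qquad x,y\ge0 .
\]
Their proof, which is the only earlier one we know of, splits the event
according to who leaves the first station first and evaluates a five
dimensional integral for each part. Their extension to different pairs of
customers \cite[Theorem 4.1]{GP} has nine cases and uses integrals of dimension
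up to nine.

We instead condition on the first overlap. Both customers are then in service
at a known instant, so their remaining service times are independent
exponentials, whatever happened before. The second overlap depends on the past
only through the absolute difference of these two variables, and the order of
departure never has to be considered.

The ingredients are not new. The single station probability in
Lemma~\ref{restart} is the calculation of Palomo and Pender
\cite[Theorem 2.3]{PPinf} with the arrival times held fixed. The memoryless
property and the exponential law of the spacing between two exponentials are
classical, see for example R\'enyi \cite{Renyi}. What we add is to keep track of
the conditional law of the departure times, so that the single station
calculation can be repeated downstream. No result of these papers is assumed in
our proofs.

\subsection{Contributions of the Paper}
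All stations have infinitely many servers and independent exponential service
times. Unless stated otherwise, arrivals are Poisson and the service rates are
equal.
\begin{itemize}
\item We give a short proof of \cite[Theorem 3.1]{GP}, with no case distinction
and no multiple integral.
\item Repeating one step of that proof settles \cite[Conjecture 6.1]{GP}, the
joint tail for one pair at $N$ stations. Here the rates may differ, and the
arrivals need only be independent of the service times.
\item For two stations, the same argument gives the marginals, the tail of the
sum, the means, variances and covariance, and the joint tail for any two pairs
of customers. Some of these secondary formulas are incorrect as printed in
\cite{GP}, and we prove corrected versions.
\end{itemize}

\subsection{Organization of Paper}
Section~\ref{sec:model} sets up the model and proves the single station lemma.
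Section~\ref{sec:same} opens with the main theorem, whose proof uses nothing that
comes after it. Section~\ref{sec:diff} treats different pairs,
Section~\ref{sec:num} checks the corrected joint tails against published
simulations, and Section~\ref{sec:conc} concludes. The Appendix matches our
formulas with those of \cite{GP}.

\section{Overlap Times at One Station and in Series}\label{sec:model}

We write $\Exp(\mu)$ for the exponential law with rate $\mu$. Throughout, $U$
and $V$ denote independent $\Exp(\mu)$ variables. For $z\ge0$ we have
$\PP(U-V>z)=\EE[e^{-\mu(V+z)}]=\frac12e^{-\mu z}$, so by symmetry
\begin{equation}\label{spacing}
|U-V|\sim\Exp(\mu).
\end{equation}

\subsection{A Single Station}

Suppose that finitely many customers enter an infinite server station at fixed
times $t_a$, in any order. Customer $a$ leaves at time $D_a=t_a+S_a$, where the
$S_a$ are independent $\Exp(\mu)$ variables. The overlap time of two distinct
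customers $a$ and $b$ is
\[
O_{a,b}=\bigl(\min(D_a,D_b)-\max(t_a,t_b)\bigr)^+ .
\]

\begin{lemma}\label{restart}
For $x\ge0$,
\[
\PP(O_{a,b}>x)=e^{-2\mu x}\,e^{-\mu|t_a-t_b|}.
\]
Given $O_{a,b}>x$, the departure times are jointly distributed as if $a$ and $b$
had both entered at time $\tau=\max(t_a,t_b)+x$, the other entrance times being
unchanged.
\end{lemma}

\begin{proof}
The event in question is $\{S_a>\tau-t_a\}\cap\{S_b>\tau-t_b\}$. The two
thresholds are nonnegative and add up to $2x+|t_a-t_b|$, which gives its
probability. It restricts $S_a$ and $S_b$ separately, so given the event all
service times remain independent, and $D_a-\tau$ and $D_b-\tau$ are $\Exp(\mu)$
by the memoryless property.
\end{proof}

\subsection{The Tandem Network}

In the $(M/M/\infty)^2$ tandem queue, the arrival times $A_1<A_2<\cdots$ form a
Poisson process of rate $\lambda>0$. Customer $n$ has service time
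$S^{(i)}_n\sim\Exp(\mu)$ at station $i$, where $\mu>0$. The service times are
independent of each other and of the arrivals. With $D^{(0)}_n=A_n$ and
$D^{(i)}_n=D^{(i-1)}_n+S^{(i)}_n$, the overlap time at station $i$ is
\[
O^{(i)}_{a,b}=\Bigl(\min\bigl(D^{(i)}_a,D^{(i)}_b\bigr)
-\max\bigl(D^{(i-1)}_a,D^{(i-1)}_b\bigr)\Bigr)^+ .
\]
Put $\alpha=\lambda/(\lambda+\mu)$. Since $A_{n+k}-A_n$ is a sum of $k$
independent $\Exp(\lambda)$ variables,
\begin{equation}\label{erlang}
\EE\bigl[e^{-s(A_{n+k}-A_n)}\bigr]=\left(\frac{\lambda}{\lambda+s}\right)^k,
\qquad s\ge0 .
\end{equation}

Let $\FF_i$ be the $\sigma$-field generated by the arrival times and the service
times at stations $1,\dots,i$. The entrance times at station $i$ are determined
by $\FF_{i-1}$, and the service times there are independent of $\FF_{i-1}$.
Hence Lemma~\ref{restart} holds at station $i$ conditionally on $\FF_{i-1}$, and
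this is how we always apply it.

\section{The Same Customer Pair at Each Station}\label{sec:same}

In this section we fix $n,k\ge1$ and abbreviate $O^{(i)}_{n,n+k}$ to $O^{(i)}$.

\subsection{The Joint Tail}

\begin{theorem}[Gao and Pender]\label{main}
In the $(M/M/\infty)^2$ tandem queue, for all $x,y\ge0$,
\[
\PP\bigl(O^{(1)}>x,\ O^{(2)}>y\bigr)
=\frac12\,e^{-2\mu(x+y)}\left(\frac{\lambda}{\lambda+\mu}\right)^k .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{restart} at station 1 and \eqref{erlang},
\begin{equation}\label{first}
\PP\bigl(O^{(1)}>x\bigr)=e^{-2\mu x}\,\EE\bigl[e^{-\mu(A_{n+k}-A_n)}\bigr]
=e^{-2\mu x}\alpha^k .
\end{equation}
Given $O^{(1)}>x$, the two customers leave station 1 as if they had entered it
together. Whatever the arrival times, the gap between their entrances to
station 2 therefore has the law of $|U-V|$. By Lemma~\ref{restart} at station 2
and \eqref{spacing},
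\[
\PP\bigl(O^{(2)}>y\bigm|O^{(1)}>x\bigr)
=e^{-2\mu y}\,\EE\bigl[e^{-\mu|U-V|}\bigr]=\tfrac12\,e^{-2\mu y}.
\]
Multiplying the two displays gives the result.
\end{proof}

The second step can be repeated at every further station.

\begin{theorem}\label{many}
Consider $N$ infinite server stations in series with independent service times,
those at station $i$ being $\Exp(\mu_i)$. Let the arrival times $A_n\le A_{n+k}$
have any joint law and be independent of the service times. Then for
$x_1,\dots,x_N\ge0$,
\[
\PP\bigl(O^{(1)}>x_1,\dots,O^{(N)}>x_N\bigr)
=\EE\bigl[e^{-\mu_1(A_{n+k}-A_n)}\bigr]\,
e^{-2\sum_{i=1}^N\mu_ix_i}\prod_{i=2}^N\frac{\mu_{i-1}}{\mu_{i-1}+\mu_i}.
\]
For Poisson arrivals of rate $\lambda$ and $\mu_1=\dots=\mu_N=\mu$, this equals
$2^{1-N}\alpha^ke^{-2\mu\sum_ix_i}$, as conjectured in \cite{GP}.
\end{theorem}

\begin{proof}
Let $H_i=\{O^{(1)}>x_1,\dots,O^{(i)}>x_i\}\in\FF_i$, with $H_0$ the sure event.
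Lemma~\ref{restart} gives
$\PP(H_1)=e^{-2\mu_1x_1}\EE[e^{-\mu_1(A_{n+k}-A_n)}]$. Let $1\le i<N$. Given
$\FF_{i-1}$ and $O^{(i)}>x_i$, the gap $|D^{(i)}_n-D^{(i)}_{n+k}|$ is
$\Exp(\mu_i)$ by the lemma and \eqref{spacing}. Since $H_{i-1}\in\FF_{i-1}$, the
gap has this same law given $H_i$. The lemma at station $i+1$ now yields
\[
\PP(H_{i+1}\mid H_i)=e^{-2\mu_{i+1}x_{i+1}}\,\frac{\mu_i}{\mu_i+\mu_{i+1}},
\]
and we multiply over $i$.
\end{proof}

\subsection{The Marginal Tails}

From now on we work in the $(M/M/\infty)^2$ tandem queue. To handle two
customers who start service at different times, put $h(t)=(1+\mu t)e^{-\mu t}$.
Then
\begin{equation}\label{shift}
\EE\bigl[e^{-\mu|t+U-V|}\bigr]=\tfrac12\,h(|t|),\qquad t\in\mathbb{R}.
\end{equation}
Indeed, $U-V$ has the symmetric density $\frac\mu2e^{-\mu|z|}$, so we may take
$t\ge0$. The sum $|z|+|t+z|$ equals $t$ plus twice the distance from $z$ to
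$[-t,0]$, and hence
$\frac\mu2\int_{\mathbb{R}} e^{-\mu(|z|+|t+z|)}\,dz
=\frac\mu2e^{-\mu t}(t+1/\mu)$. Moreover, \eqref{erlang} and its derivative at
$s=\mu$ give
\begin{equation}\label{ck}
c_k:=\EE\bigl[h(A_{n+k}-A_n)\bigr]
=\alpha^k\left(1+\frac{k\mu}{\lambda+\mu}\right).
\end{equation}

\begin{theorem}\label{marginals}
Let $p_1=\alpha^k$ and $p_2=c_k/2$. Then $\PP(O^{(i)}>x)=p_ie^{-2\mu x}$ for
$x\ge0$ and $i=1,2$.
\end{theorem}

\begin{proof}
The case $i=1$ is \eqref{first}. Given the arrival times, the gap at the entrance
to station 2 has the law of $|A_{n+k}-A_n+U-V|$. The case $i=2$ thus follows
from Lemma~\ref{restart}, \eqref{shift} and \eqref{ck}.
\end{proof}

\subsection{The Sum and the Moments}

\begin{proposition}\label{sum}
For $\ell\ge0$,
\[
\PP\bigl(O^{(1)}+O^{(2)}>\ell\bigr)
=\alpha^ke^{-2\mu\ell}\left(1+\mu\ell+\frac{k\mu}{2(\lambda+\mu)}\right).
\]
Furthermore,
\[
\EE\bigl[O^{(i)}\bigr]=\frac{p_i}{2\mu},\qquad
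\mathrm{Var}\bigl[O^{(i)}\bigr]=\frac{p_i(2-p_i)}{4\mu^2},\qquad
\mathrm{Cov}\bigl[O^{(1)},O^{(2)}\bigr]=\frac{p_1(1-2p_2)}{8\mu^2}.
\]
\end{proposition}

\begin{proof}
Let $I_i$ be the indicator of $\{O^{(i)}>0\}$, so that $\EE[I_i]=p_i$ and
$\EE[I_1I_2]=p_1/2$. Take independent $\Exp(2\mu)$ variables $Z_1,Z_2$,
independent of $(I_1,I_2)$. By Theorems~\ref{main} and~\ref{marginals}, the
nonnegative vectors $(O^{(1)},O^{(2)})$ and $(I_1Z_1,I_2Z_2)$ have the same
joint and marginal tails, and so the same law. The moments follow from
$\EE[Z_i]=1/(2\mu)$ and $\EE[Z_i^2]=1/(2\mu^2)$. Exactly one indicator equals 1
with probability $p_1+p_2-2(p_1/2)=p_2$, and both do with probability $p_1/2$.
The tail of the sum is therefore
$p_2e^{-2\mu\ell}+\frac{p_1}{2}(1+2\mu\ell)e^{-2\mu\ell}$, which is the stated
expression.
\end{proof}

\section{Different Customer Pairs at Two Stations}\label{sec:diff}

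We now follow customers $n$ and $n+j$ at station 1 and customers $m$ and $m+k$
at station 2. The argument for Theorem~\ref{main} applies however the two pairs
are placed.

\subsection{The Joint Tail}

\begin{theorem}\label{pairs}
In the $(M/M/\infty)^2$ tandem queue, let $n,m,j,k\ge1$ and $x,y\ge0$. Put
$B_a=A_{n+j}+x$ for $a\in\{n,n+j\}$ and $B_a=A_a$ for all other $a$, and let
$T=A_{n+j}-A_n$ and $\Delta=|B_{m+k}-B_m|$. Then
\[
\PP\left(O^{(1)}_{n,n+j}>x,\ O^{(2)}_{m,m+k}>y\right)
=\frac{C}{2}\,e^{-2\mu(x+y)},
\qquad\text{where}\quad C=\EE\bigl[e^{-\mu T}h(\Delta)\bigr].
\]
\end{theorem}

\begin{proof}
Condition on the arrival times. By Lemma~\ref{restart}, the first event has
probability $e^{-2\mu x}e^{-\mu T}$, and given that event the entrance times of
$m$ and $m+k$ at station 2 have the law of $(B_m+U,\,B_{m+k}+V)$. By the lemma
at station 2 and \eqref{shift}, the second event then has conditional
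probability $\frac12e^{-2\mu y}h(\Delta)$. Multiply and average over the arrival
times.
\end{proof}

\subsection{Explicit Expressions}

If the pairs coincide, then $\Delta=0$ and $C=\alpha^j$, as in
Theorem~\ref{main}. If they share exactly one customer, let $w$ be the member of
$\{m,m+k\}$ that is not shared. The definition of $B_a$ gives
\[
\Delta=\begin{cases}
A_{m+k}-A_m & \text{if no customer is shared},\\
x+A_{n+j}-A_w & \text{if one is shared and } w<n+j,\\
|A_w-A_{n+j}-x| & \text{if one is shared and } w>n+j.
\end{cases}
\]
Part (a) below covers the first two lines, and part (b) covers the third.

\begin{proposition}\label{explicit}
In the setting of Theorem~\ref{pairs}, put $\beta=\lambda/(\lambda+2\mu)$.
\begin{enumerate}
\item[(a)] Suppose $\Delta=\delta+A_v-A_u$ with $u<v$ and a constant
$\delta\ge0$. Let $q=v-u$ and $r=(\min(n+j,v)-\max(n,u))^+$. Then
\[
C=e^{-\mu\delta}\alpha^{j+q-2r}\beta^r
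\left(1+\mu\delta+\frac{(q-r)\mu}{\lambda+\mu}+\frac{r\mu}{\lambda+2\mu}\right).
\]
\item[(b)] Suppose $\Delta=|A_w-A_{n+j}-x|$ with $q=w-(n+j)\ge1$. Then, with
$c_1,\dots,c_q$ as in \eqref{ck},
\[
C=\alpha^j\left(e^{-\lambda x}\sum_{i=0}^{q-1}\frac{(\lambda x)^i}{i!}\,c_{q-i}
+\lambda^qe^{-\mu x}\bigl[(1+\mu x)J_q-\mu qJ_{q+1}\bigr]\right),
\]
where, writing $\theta=\lambda-\mu$,
\[
J_q=\int_0^x\frac{t^{q-1}e^{-\theta t}}{(q-1)!}\,dt
=\begin{cases}
x^q/q! & \text{if }\theta=0,\\[2pt]
\theta^{-q}\Bigl(1-e^{-\theta x}\sum_{i=0}^{q-1}(\theta x)^i/i!\Bigr)
& \text{if }\theta\ne0.
\end{cases}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The variables $T$ and $\Delta-\delta$ are sums of $j$ and $q$ inter-arrival
times, of which $r$ occur in both. Hence for $s>0$,
\[
L(s):=\EE\bigl[e^{-\mu T-s\Delta}\bigr]
=e^{-s\delta}\alpha^{j-r}\left(\frac{\lambda}{\lambda+s}\right)^{q-r}
\left(\frac{\lambda}{\lambda+\mu+s}\right)^{r}.
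\]
Now $C=L(\mu)-\mu L'(\mu)=L(\mu)\bigl(1-\mu(\log L)'(\mu)\bigr)$, which is the
formula.

(b) The variable $G=A_w-A_{n+j}$ is Erlang$(q,\lambda)$ and independent of $T$,
so $C=\alpha^j\,\EE[h(|G-x|)]$. We have $G>x$ exactly when the number $i$ of
arrivals in $(A_{n+j},A_{n+j}+x]$ is less than $q$. This number is Poisson with
mean $\lambda x$, and given its value $i<q$, the variable $G-x$ is
Erlang$(q-i,\lambda)$. With \eqref{ck} this gives the sum over $i$. The event
$G\le x$ contributes
\[
\int_0^x(1+\mu x-\mu t)\,e^{-\mu(x-t)}\,
\frac{\lambda^qt^{q-1}e^{-\lambda t}}{(q-1)!}\,dt
=\lambda^qe^{-\mu x}\bigl[(1+\mu x)J_q-\mu qJ_{q+1}\bigr].
\]
Finally, the integral and the closed form for $J_q$ both vanish at $x=0$ and
have the same derivative in $x$.
\end{proof}

\begin{remark}
Two pairs can be placed in thirteen ways, all of which are covered above. The
four that are not listed in \cite{GP} are $m=n+j$, $m+k=n$, and $m+k=n+j$ with
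either $m<n$ or $m>n$.
\end{remark}

\section{Numerical Comparison}\label{sec:num}

Proposition~\ref{explicit} differs from the printed formulas in cases 2 and 3 of
\cite[Theorem 4.1]{GP}. Table~\ref{tab:num} evaluates our joint tail in those two
cases at the three parameter sets of \cite[Section 5]{GP}. Case 2 has
$(j,k,m-n)=(2,6,0)$ and case 3 has $(j,k,m-n)=(3,5,1)$. The simulated values are
quoted from \cite{GP}; we ran no new simulations.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
 & \multicolumn{2}{c}{Case 2} & \multicolumn{2}{c}{Case 3}\\
$(\lambda,\mu,x,y)$ & Formula & Simulated & Formula & Simulated\\
\midrule
$(10,\,2,\,0.004,\,0.006)$ & 0.2690 & 0.2695 & 0.2111 & 0.2110\\
$(7,\,7,\,0.04,\,0.06)$ & 0.00693 & 0.00691 & 0.00271 & 0.00284\\
$(4,\,5,\,0.004,\,0.006)$ & 0.01139 & 0.01140 & 0.00487 & 0.00476\\
\bottomrule
\end{tabular}
\caption{The formulas of Section~\ref{sec:diff} and the simulations of Gao and
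Pender.}
\label{tab:num}
\end{table}

The printed formula for case 3 gives $0.388$ in the first row. The theoretical
values tabulated in \cite{GP} are close to ours, which suggests that the
differences arose in transcription.

\section{Conclusion}\label{sec:conc}

With exponential service, two customers who overlap at an infinite server
station leave it as if they had entered together. This accounts for each factor
in the formula of Gao and Pender. The customers meet at the first station with
probability $\alpha^k$. Having met, they meet again at the next station with
probability $1/2$, and each meeting lasts an $\Exp(2\mu)$ time. The argument
relies on the memoryless property and on the absence of waiting, so general
service laws and finitely many servers would need further ideas.

\appendix
\section{Appendix: Comparison with the Printed Formulas}

All references are to the November 2023 preprint \cite{GP}. Its Theorem 3.1, the
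marginal tails in its Theorem 3.2, and the moments in its Proposition 3.4 agree
with Section~\ref{sec:same}. The nine cases of its Theorem 4.1 correspond to our
results as follows.

\begin{center}
\begin{tabular}{cll}
\toprule
Case & Ordering & Result and parameters\\
\midrule
1 & $n=m,\ j=k$ & Theorem~\ref{main}\\
2 & $n=m,\ j<k$ & \ref{explicit}(b), $q=k-j$\\
3 & $n<m<n+j<m+k$ & \ref{explicit}(a), $(q,r,\delta)=(k,\,n+j-m,\,0)$\\
4 & $n+j<m$ & \ref{explicit}(a), $(q,r,\delta)=(k,\,0,\,0)$\\
5 & $n<m<m+k<n+j$ & \ref{explicit}(a), $(q,r,\delta)=(k,\,k,\,0)$\\
6 & $n=m,\ j>k$ & \ref{explicit}(a), $(q,r,\delta)=(j-k,\,j-k,\,x)$\\
7 & $m<n<m+k<n+j$ & \ref{explicit}(a), $(q,r,\delta)=(k,\,m+k-n,\,0)$\\
8 & $m+k<n$ & \ref{explicit}(a), $(q,r,\delta)=(k,\,0,\,0)$\\
9 & $m<n<n+j<m+k$ & \ref{explicit}(a), $(q,r,\delta)=(k,\,j,\,0)$\\
\bottomrule
\end{tabular}
\end{center}

Substitution reproduces the printed formulas in cases 1 and 4--9. The headings
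of cases 7--9 in \cite{GP} have $j$ and $k$ interchanged, and the orderings
above are the ones used in the proofs there. The following statements of
\cite{GP} need correction.

\begin{itemize}
\item In case 3 of Theorem 4.1, the printed formula has $\mu+\frac12$ in place
of the leading $1$ in the bracket of our Proposition~\ref{explicit}(a).
\item In case 2 of Theorem 4.1, the value at $x=0$ should be
$\frac12e^{-2\mu y}\alpha^k\bigl(1+\frac{(k-j)\mu}{\lambda+\mu}\bigr)$. The
formula printed for $\lambda>\mu$ gives
$\frac12e^{-2\mu y}\alpha^k\bigl(1+\frac{k-j}{2(\lambda+\mu)}\bigr)$. The term
responsible recurs in the formula for $\lambda<\mu$, and the formula for
$\lambda=\mu$ divides by $\lambda-\mu$. Our Proposition~\ref{explicit}(b)
replaces all three.
\item In the last two probabilities of Theorem 3.2, the term $e^{-2\mu(x+y)}$
lacks the factor $\frac12$ from the joint tail.
\item The same factor is missing from the density used for Theorem 3.3. The
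printed tail of the sum is therefore at least $\frac32\alpha^k$ at $\ell=0$,
which can exceed 1. Our Proposition~\ref{sum} gives the correct tail.
\end{itemize}

\end{document}
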